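\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Two-Cycles near Stasis Points: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof: }}{\hfill$\square$\medskip}

\begin{document}
\maketitle

\begin{abstract}
\noindent If a positive combination of two $C^1$ vector fields on $\R^n$ has a zero with non-singular derivative, then switching between the fields produces arbitrarily small cycles near that zero. We prove this theorem of Johnson with one estimate and Brouwer's fixed point theorem. No flow is differentiated, and the proof needs only that the fields be locally Lipschitz and that the combination have a non-singular derivative at its zero.
\end{abstract}

\section{Switching, Stasis and Cycles}

Let $f_1,f_2:\R^n\to\R^n$ be locally Lipschitz vector fields, for instance $C^1$ fields. A controller who may follow either one at each moment steers along trajectories of
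$$x'\in\{f_1(x),f_2(x)\}.$$

Given weights $k_1,k_2>0$, a {\bf stasis point} is a zero $x_0$ of
$$F=k_1f_1+k_2f_2.$$
It is {\bf regular} if $F$ is differentiable at $x_0$ and $A=F'(x_0)$ is non-singular. Scaling the weights affects neither condition, so we always take $k_1+k_2=1$.

A {\bf two-cycle} of period $\delta$ and switching time $\kappa\in(0,\delta)$ is a continuous $\delta$-periodic path that solves $x'=f_1(x)$ on $(0,\kappa)$ and $x'=f_2(x)$ on $(\kappa,\delta)$.

The main theorem of \cite{J05} says that, for $C^1$ fields, there are two-cycles arbitrarily near every regular stasis point. Our proof quotes two textbook facts. First, solutions of a locally Lipschitz differential equation exist, are unique, continue as long as they stay bounded, and depend continuously on the initial point. Second, a continuous map of a closed ball in $\R^n$ into itself has a fixed point (Brouwer).

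\section{Zeros in a Ball}

Write $B_r$ for the closed ball of radius $r$ about $0$. A non-singular zero survives any continuous perturbation that is uniformly small. This observation and its proof are classical; compare \cite{H}.

\begin{theorem}
Let $F:\R^n\to\R^n$ vanish at $0$ and have a non-singular derivative $A$ there. For all sufficiently small $r>0$, every continuous $V:B_r\to\R^n$ with $|A^{-1}(V-F)|\le r/2$ on $B_r$ has a zero.
\end{theorem}

\begin{proof}
By the definition of the derivative, $|p-A^{-1}F(p)|\le r/2$ on $B_r$ for all small $r$. Then
$$T(p)=p-A^{-1}V(p)$$
maps $B_r$ into itself. By Brouwer's theorem $T$ has a fixed point, which is a zero of $V$.
\end{proof}

\section{Two-Cycles from Average Velocity}

The argument in \cite{J05} straightens $f_1$, passes to the quotient by its trajectories, and finds loops there by the implicit function theorem. The simplest earlier proof I know is Johnson's later one \cite{J08}, which treats any number of fields; see also \cite{JR}. It regards the average velocity along the arcs as a function of all the switching points and of the period $\delta$. It then applies the implicit function theorem at $\delta=0$, after checking that a block matrix is non-singular. This requires the flows to be differentiable in the initial point, and the average velocity to extend as a $C^1$ function across $\delta=0$.

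The theorem can also be viewed as a case of periodic averaging. In that subject, proofs by topological degree are well known \cite{K,BL,LNT}, as are proofs by the implicit function theorem or the contraction principle in a function space (see the account in \cite{MN}).

We take the average velocity from \cite{J08}, and from the degree method the idea that uniform closeness is enough. Neither idea is new here. The gain from combining them is that $\delta$ stays fixed and positive, the only unknown is the starting point, and the only thing to check is the inequality (\ref{est}). The differentiability of flows, the extension to $\delta=0$ and the block matrix all drop out, and no degree or function space replaces them.

\begin{theorem}
Let $f_1,f_2:\R^n\to\R^n$ be locally Lipschitz, and let $k_1,k_2>0$ with $k_1+k_2=1$. Suppose $F=k_1f_1+k_2f_2$ vanishes at $x_0$ and has a non-singular derivative there. Given $\epsilon>0$, for all sufficiently small $\delta>0$ there is a two-cycle of period $\delta$ and switching time $k_1\delta$ that stays within $\epsilon$ of $x_0$.
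\end{theorem}

\begin{proof}
Translate $x_0$ to $0$ and fix $r<\epsilon/2$ as in Theorem 1. Let $K>0$ be both a bound and a Lipschitz constant for $f_1$ and $f_2$ on $B_{2r}$, and let $0<\delta<r/K$.

Put $i=1$ for $0\le t<k_1\delta$ and $i=2$ for $k_1\delta\le t\le\delta$. For $p\in B_r$, let $x_p(t)$ follow $x'=f_i(x)$ from $x_p(0)=p$. Its speed in $B_{2r}$ is at most $K$, so it exists and stays in $B_{2r}$ up to time $\delta$, and $|x_p(t)-p|\le K\delta$. Its average velocity
$$V(p)=\frac{x_p(\delta)-p}{\delta}=\frac1\delta\int_0^\delta f_i(x_p(t))\,dt$$
is continuous in $p$. Replacing $x_p(t)$ by $p$ in the integral turns this average into $F(p)$, and changes the integrand by at most $K\cdot K\delta$. Hence
\begin{equation}\label{est}
|V(p)-F(p)|\le K^2\delta\qquad\text{for all }p\in B_r.
\end{equation}
For small $\delta$, Theorem 1 therefore gives $p\in B_r$ with $V(p)=0$. Then $x_p(\delta)=p$, and repeating $x_p$ periodically gives the two-cycle.
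\end{proof}

This contains the main theorem of \cite{J05}. If $f_1(x_0)\ne0$, as the proof there assumes, then $f_1$ has no zero near $x_0$, so the cycle is non-constant for small $\epsilon$.

\section{Two Remarks and a Question}

First, the proof does not depend on there being two fields. For $N$ locally Lipschitz fields with positive weights summing to $1$, put $F=\sum k_jf_j$ and let $i$ take the values $1,\dots,N$ on consecutive intervals of lengths $k_1\delta,\dots,k_N\delta$. The same words give small $N$-cycles near every zero of $F$ with non-singular derivative. This recovers the theorem of \cite{J08}.

Second, for $C^1$ fields even Brouwer's theorem can be avoided, because the same map $T:B_r\to B_r$ is a contraction when $r$ and $\delta$ are small. To see this, write $f_i(x)=A_ix+g_i(x)$ with $A_i=f_i'(0)$, so that $\|A_i\|\le K$. Choose $r$ so that each $A^{-1}g_i$ has Lipschitz constant at most $1/4$ on $B_{2r}$. Since the time average of $A_i$ is $A$,
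$$T(p)=-\frac1\delta\int_0^\delta A^{-1}\bigl[g_i(x_p)+A_i(x_p-p)\bigr]\,dt.$$
For $p,q\in B_r$ let $m=\max_t|x_p(t)-x_q(t)|$. Integrating the differential equation gives $|(x_p-p)-(x_q-q)|\le K\delta m$. Thus $m\le2|p-q|$ when $K\delta\le1/2$, and
$$|T(p)-T(q)|\le\left(\tfrac14+\|A^{-1}\|K^2\delta\right)m\le\left(\tfrac12+2\|A^{-1}\|K^2\delta\right)|p-q|.$$
For small $\delta$ the last factor in parentheses is less than $1$. So exactly one two-cycle with the given timing starts in $B_r$, and iterating $T$ finds it.

Finally, regularity cannot simply be omitted. In the $(u,v)$ plane, the fields $f_1=(1,0)$ and $f_2=(-1,u^2+v^2)$ have a stasis point at the origin. They have no two-cycles, since $v$ is constant along $f_1$ and strictly increasing along $f_2$. Which singular stasis points are limits of two-cycles, if the ratio of the two travel times is left free?

\end{document}
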